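\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\hr}{\hat{\mathbf{r}}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Law}{Law}

\title{A Direct Proof of Consistency for Normal-bundle Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
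Data concentrated near a manifold can be resampled by exchanging residuals between neighboring points of an estimated density ridge. Zhang and Ghanem call this normal-bundle bootstrap, and state that the new points asymptotically follow the conditional distribution on a fiber of the ridge. Here we give a direct, self-contained proof. The estimated projection converges together with its derivative, so one change of variables gives the joint law of the points that project near a given point. The proof needs neither a ridge estimation theorem nor the hypothesis that the conditional distributions vary slowly. It also shows that the new points are asymptotically independent, and it allows the ridge to be estimated from the data being resampled.
\end{abstract}

\section{Introduction}

A distribution that concentrates near a manifold can be described by a position on the manifold and a residual away from it. Normal-bundle bootstrap (NBB), due to Zhang and Ghanem \cite{ZG}, turns this description into a resampling method. A gradient flow carries each observation to a ridge of a kernel density estimate, and each ridge point then receives the residuals of its $k$ nearest neighbors. The main theorem of \cite[Sec.~3.2]{ZG} says that, in large samples, the points constructed at a ridge point follow the data distribution conditioned on the fiber over that point.

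The argument in \cite{ZG} goes through the ridge as a set. It quotes the Hausdorff consistency of the estimated ridge \cite[Thm~5]{GPVW}, assumes that the true conditional measures vary slowly, and infers that the estimated ones do too. That inference is not proved, and Hausdorff convergence alone does not justify it (Section~\ref{sec:discussion}). The argument also treats the estimated projection as independent of the data.

Our purpose is to replace this chain by one computation. A constructed point differs from a neighboring observation only by the small gap between their ridge points, so it is enough to find the law of the neighbors. We compute, by a change of variables, the probability that $m$ given observations project within distance of order $N^{-1/d}$ of a given ridge point. Here $N$ is the sample size and $d$ the ridge dimension. The answer is a product of $m$ copies of the fiber measure, which yields the theorem. The influence of these observations on the estimate enters only as a parameter.

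The simplification lies in what the proof needs. The ridge estimation theorem, the empirical process bounds behind it, the slow variation hypothesis, and the comparison of neighboring fibers all disappear. What remains is calculus, Bernstein's inequality, and the method of moments. Our text is longer than the two paragraphs printed in \cite{ZG}, because it includes the work that is quoted or omitted there. We know of no other complete proof.

\subsection{Related literature}

Density ridges and the subspace-constrained flow were studied in \cite{OE,GPVW}. Inequality \eqref{eq:contract} below is the computation in \cite[Lemma~3]{GPVW}, which we repeat. Qiao \cite{Qiao} takes this inequality as a hypothesis and shows, for $C^4$ densities, that the flow converges exponentially and has a $C^1$ limit map. This is the closest result to Proposition~\ref{prop:flow}, and our exponential bound is obtained in the same way. We also need the derivative to converge under perturbation, and we work with $C^3$ densities. For limit maps onto general attracting manifolds, see \cite{EKR}.

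When the projection is known, the theorem reduces to classical facts on nearest neighbors \cite{CH,Stone} and induced order statistics \cite{FHR,BCK}. Poisson approximation of the neighbors is developed in \cite{FHR}, and the cone argument in our proof is Stone's \cite{Stone}. Choosing neighbors by a score fitted to the same sample is a familiar difficulty in matching \cite{AI}, where local Poisson limits have also been used \cite{Zeng}.

\section{Mathematics: stability of the projection and its fiber measures}

Let $\mu$ be a probability measure on $\R^n$ with density $p$, let $1\le d<n$, and put $c=n-d$. The function that drives the flow is $f=p$. Everything below also holds with $f=\log p$, if the same choice is made for the estimate.

\begin{definition}
Write $g$ and $H$ for the gradient and Hessian of $f$, and $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $H$. Where $\lambda_c<\lambda_{c+1}$, let $L$ be the orthogonal projection onto the span of the first $c$ eigenvectors, and put $U=I-L$ and $v=Lg$. The \emph{ridge} is $\cR=\{v=0,\ \lambda_c<0\}$. With $\phi^t$ the flow of $v$, the \emph{projection} is $\pi=\lim_{t\to\infty}\phi^t$, the \emph{basin} is $\cB=\pi^{-1}(\cR)$, and the \emph{fiber} over $r$ is $\cF_r=\pi^{-1}(r)$.
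\end{definition}

\begin{assumption}[{\cite[Sec.~3.2]{ZG}}]\label{ass:ridge}
The basin $\cB$ is an open set of probability one. For some $\beta>0$, the following hold on $\cB$:
(A0) $p$ is positive and $C^3$;
(A1) $\lambda_c<-\beta$ and $\lambda_{c+1}-\lambda_c>\beta$;
(A2) $|Ug|\max_{i,j,l}|\partial_lH_{ij}|<\beta^2/(2n^{3/2})$.
\end{assumption}

We read ``three times differentiable'' in \cite{ZG} as $C^3$. The theorem of \cite{GPVW} invoked there assumes five continuous derivatives. Below, convergence in $C^j$ means uniform convergence on compact sets of all derivatives of order at most $j$. The maps need only be defined on each compact set for large $N$.

\subsection{Dynamical system}

Across an eigengap, $L$ is a smooth function of $H$, so $L$ and $v$ are $C^1$. The only other use of (A1) and (A2) is the inequality
\begin{equation}\label{eq:contract}
w^\T(Dv)w\le-\tfrac{\beta}{2}|w|^2\qquad\text{whenever } Lw=w.
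\end{equation}
To see it, differentiate $L^2=L$ to get $L(\partial_wL)L=0$, so that
\[
w^\T(Dv)w=w^\T Hw+w^\T(\partial_wL)Ug .
\]
Differentiating $HL=LH$ gives $(\partial_wL)_{ij}=(\partial_wH)_{ij}/(\lambda_i-\lambda_j)$ in an eigenbasis, for $i\le c<j$. The Frobenius norm of $\partial_wH$ is at most $n^{3/2}|w|\max|\partial_lH_{ij}|$. Hence the second term is at most $\beta|w|^2/2$, while the first is at most $-\beta|w|^2$.

We now perturb $f$, allowing a parameter $z$ that will later hold a few observations. A subscript $N$ marks the objects built from $f_N(\cdot,z)$.

\begin{proposition}[flow]\label{prop:flow}
Let Assumption~\ref{ass:ridge} hold, and let $f_N(x,z)\to f(x)$ in $C^3$ on $\cB\times\R^q$, where $q\ge0$. Then $\pi_N(x,z)\to\pi(x)$ in $C^1$. The map $\pi$ is a submersion onto the $C^1$ $d$-manifold $\cR$, and $T_r\cR=\ker Dv(r)$. On each compact set, for large $N$, the map $\pi_N(\cdot,z)$ is likewise a submersion into a $d$-manifold of zeros of $v_N(\cdot,z)$.
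\end{proposition}

\begin{proof}
Treat $z$ as extra coordinates with zero velocity, and extend $L$ and $L_N$ by zero on them. Then $v_N\to v$ and $L_N\to L$ in $C^1$, and hence $\phi_N^t\to\phi^t$ in $C^1$ for each finite $t$. Since $\pi_N=\pi_N\circ\phi_N^t$, it suffices to show that, near each zero of $v$, the maps $\phi_N^t$ converge in $C^1$ as $t\to\infty$, uniformly in large $N$.

Take a closed ball $W$ in the domain, centered at this zero. For large $N$, \eqref{eq:contract} holds for $v_N$ on $W$ with $b=\beta/4$ in place of $\beta/2$. We drop the subscript; all bounds are uniform in large $N$ and also hold for the limit field. Along a trajectory in $W$ we have $\frac{d}{dt}|v|^2\le-2b|v|^2$, so a trajectory from $x$ has length at most $|v(x)|/b$. For $x$ in a smaller ball it therefore stays in $W$ and tends to a zero $y$, with
\[
|v(\phi^tx)|+|\phi^tx-y|\le Ce^{-bt}.
\]

Differentiating $Uv=0$ gives $\|U\,Dv\|\le C|v|$. Thus $A=Dv(y)$ maps into the range of $L(y)$, on which $e^{tA}$ contracts at rate $b$. It follows that $e^{tA}=I+\int_0^te^{sA}A\,ds$ has a limit $P$, with $\|e^{tA}-P\|\le Ce^{-bt}$ and $P=PU(y)$. Put $E(s)=Dv(\phi^sx)-A$. By equicontinuity, $E(s)\to0$ uniformly. Moreover,
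\[
PE(s)=PU(y)Dv(\phi^sx)=P\,(U\,Dv)(\phi^sx)+O(e^{-bs})=O(e^{-bs}).
\]
Splitting $e^{(t-s)A}$ into $P$ and a remainder gives $\int_T^t\|e^{(t-s)A}E(s)\|\,ds\le\delta(T)$ for all $t\ge T$, where $\delta(T)\to0$. The matrix $M(t)=D\phi^t(x)$ solves $M'=(A+E)M$, so variation of constants yields
\[
\|M(t)-e^{(t-T)A}M(T)\|\le\delta(T)\max_{T\le s\le t}\|M(s)\|.
\]
One choice of $T$ with $\delta(T)\le1/2$ shows that $M$ is uniformly bounded. Then $\|M(t)-PM(T)\|\le C(\delta(T)+e^{-b(t-T)})$ for all $t\ge T$, so $M(t)$ is uniformly Cauchy, as required.

Finally, fix $z$. Near $y$, the equation $v=0$ is equivalent to $L(y)v=0$, which has rank $c$ by \eqref{eq:contract}. So the zeros form a $d$-manifold with tangent space $\ker Dv(y)$. The map $\pi$ is a $C^1$ retraction onto it, hence has rank $d$ nearby. It has rank $d$ elsewhere because $\pi=\pi\circ\phi^t$.
\end{proof}

\subsection{Measure and density}

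Let $\Jac\pi$ be the product of the $d$ nonzero singular values of $D\pi$, and let $\cH^j$ be Hausdorff measure. The coarea formula \cite[3.2.22]{Federer} reads
\begin{equation}\label{eq:coarea}
\mu=\int_{\cR}\nu_r\,\cH^d(dr),\qquad \nu_r=\frac{p}{\Jac\pi}\,\cH^c\big|_{\cF_r}.
\end{equation}
So the \emph{conditional measure} $\mu^{\cF_r}$, the law of $\bx\sim\mu$ given $\pi(\bx)=r$, is $\nu_r$ normalized. For large $N$, the same formula with $\pi_N$ defines measures $\nu^N_y$ on any compact $S\subset\cB$. Normalized on $S$, they are the conditional measures $\mu^{\cF_y}(\cdot\mid S)$ on the estimated fibers $\cF_y=\pi_N^{-1}(y)$. Write $\kappa$ for the volume of the unit $d$-ball.

\begin{proposition}[tubes]\label{prop:tubes}
In the setting of Proposition~\ref{prop:flow}, fix $x\in\cB$ and put $r=\pi(x)$. Let $\psi_i\ge0$ be continuous with compact support in $\cB$, and let $s_i>0$. If the parameter is $z=(z_1,\dots,z_m)\in(\R^n)^m$, then
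\begin{equation}\label{eq:tubes}
N^m\int\prod_{i=1}^m\psi_i(z_i)\,\mathbf 1\big\{N|\pi_N(z_i,z)-\pi_N(x,z)|^d\le s_i\big\}\,\mu^{\otimes m}(dz)
\longrightarrow\prod_{i=1}^m\kappa s_i\,\nu_r(\psi_i).
\end{equation}
If $f_N$ does not depend on $z$, then also $\nu^N_{\pi_N(x)}(\psi_1)\to\nu_r(\psi_1)$.
\end{proposition}

\begin{proof}
Let $a$ be the orthogonal projection onto $\ker Dv(r)\cong\R^d$. If $y,y'$ are zeros of $v_N(\cdot,z)$ with $z$ bounded, then $0=Dv(r)(y-y')+o(|y-y'|)$ as $y,y'\to r$ and $N\to\infty$. Therefore
\begin{equation}\label{eq:chord}
|a(y-y')|=(1+o(1))\,|y-y'|.
\end{equation}
Only points $z_i$ with $\pi(z_i)$ close to $r$ contribute to either claim. Multiplying $\psi_i$ by a cutoff function of $\pi$, we may assume that $\pi$ maps its support into a small neighborhood of $r$. Then, near the support of $\Psi(z)=\prod_i\psi_i(z_i)p(z_i)$, the maps
\[
G_N(z)=\big(a(\pi_N(z_i,z)-\pi_N(x,z))\big)_{i\le m}\in\R^{dm}
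\]
converge in $C^1$ to the submersion $G(z)=(a(\pi(z_i)-r))_{i\le m}$.

The image of $\Psi\,dz$ under $G_N$ has a continuous density $\rho_N$, which converges uniformly to the density $\rho$ of the image under $G$. Indeed, a partition of unity reduces this to a small ball on which some linear map $\ell$ completes $G$ to a diffeomorphism $(G,\ell)$. For large $N$ the maps $(G_N,\ell)$ are diffeomorphisms there too, and their inverses converge in $C^1$. Change variables and integrate out the $\ell$-coordinates. This also identifies $\rho_N(0)$ with the integral of $\Psi/\Jac G_N$ over $G_N^{-1}(0)$. Likewise $\rho(0)=\prod_i\nu_r(\psi_i)$, because $a$ is the identity on $T_r\cR$.

By \eqref{eq:chord}, the region in \eqref{eq:tubes} lies between the preimages under $G_N$ of two products of balls centered at $0$, with volumes $(1+o(1))\kappa s_i/N$. This proves \eqref{eq:tubes}. For the last claim take $m=1$. On the support of $\psi_1$, the set $G_N^{-1}(0)$ is the estimated fiber through $x$, by \eqref{eq:chord}, and $\Jac G_N/\Jac\pi_N\to1$ uniformly on it. So the claim follows from $\rho_N(0)\to\rho(0)$.
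\end{proof}

\section{Algorithm}

Let $\bx_0,\dots,\bx_{N-1}$ be the first $N$ terms of an independent sequence with law $\mu$. Let $\hat p_h$ be a Gaussian kernel density estimate from $N$ observations, with kernel $K_h$, and let $\pi_N$ be its projection. Where the estimated flow is undefined or has no limit, put $\pi_N(x)=x$. The estimated ridge points are $\hr_i=\pi_N(\bx_i)$.

By symmetry it is enough to consider $\bx=\bx_0$ and $\hr=\hr_0$. Let $l_1,\dots,l_k\ne0$ index the $k$ ridge points nearest to $\hr$, in order of distance, with ties broken by any rule. As in the consistency theorem of \cite{ZG}, the constructed points are
\begin{equation}\label{eq:nbb}
\tx_j=\hr+(\bx_{l_j}-\hr_{l_j}),\qquad j=1,\dots,k.
\end{equation}

We treat two settings together. In the \emph{fixed-projection} setting, $\hat p_h$ comes from an independent copy of the sequence, and all laws are conditional on that copy. The data are then independent with law $\mu$ given $\pi_N$, which is how \cite{ZG} treats them. In the \emph{same-sample} setting, $\hat p_h=N^{-1}\sum_iK_h(\cdot-\bx_i)$, as in practice.

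\subsection{Properties of the density estimate}

\begin{assumption}\label{ass:h}
The bandwidth $h=h_N$ is deterministic, $h\to0$, and $Nh^{n+6}/\log N\to\infty$.
\end{assumption}

The theorem in \cite{ZG} leaves the bandwidth implicit. Assumption~\ref{ass:h} includes the choice $h\asymp(\log N/N)^{1/(n+8)}$ behind the result of \cite{GPVW} that it quotes.

\begin{proposition}[kernel]\label{prop:kernel}
Under Assumptions~\ref{ass:ridge} and~\ref{ass:h}, for every compact $S\subset\cB$, $\varepsilon>0$ and $m\ge1$,
\[
\mathbb P\big(\|\hat p_h-p\|_{C^3(S)}>\varepsilon\big)=o(N^{-m}).
\]
In particular, $\hat p_h\to p$ in $C^3$ on $\cB$ almost surely.
\end{proposition}

\begin{proof}
Let $|\alpha|\le3$. Since $p$ is $C^3$ near $S$, and $\partial^\alpha K_h\to0$ uniformly away from the origin, $\mathbb E\,\partial^\alpha\hat p_h\to\partial^\alpha p$ uniformly on $S$. For $x\in S$, the variables $\partial^\alpha K_h(x-\bx_i)$ are $O(h^{-n-3})$ and have variance $O(h^{-n-6})$. By Bernstein's inequality, their average deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-c_\varepsilon Nh^{n+6})$. They are $O(N)$-Lipschitz in $x$, so a union bound over an $N^{-2}$-net of $S$ proves the first claim. The second follows by Borel--Cantelli.
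\end{proof}

\subsection{Statistical properties}

Both sides of the assertion $\tx_j\mid\hr\xrightarrow{d}\bx|_{\cF_{\hat r}}$ in \cite{ZG} depend on $N$. We express it with the bounded Lipschitz distance $\dBL$, which metrizes weak convergence. A \emph{window} is a compact set $S\subset\cB$ with $\mu(\partial S)=0$. Finite unions of closed balls give windows with $\mu(S^c)$ as small as we like.

\begin{theorem}[consistency]\label{thm:main}
Let Assumptions~\ref{ass:ridge} and~\ref{ass:h} hold, fix $k$, and put $\br=\pi(\bx)$. As $N\to\infty$, in the fixed-projection setting,
\begin{equation}\label{eq:main}
\dBL\big(\Law(\tx_1,\dots,\tx_k\mid\hr),\,(\mu^{\cF_{\hr}})^{\otimes k}\big)\to0\quad\text{in probability}.
\end{equation}
In both settings, the constructed points and the estimated fiber have the true conditional measure as their common limit:
\begin{gather}
\dBL\big(\Law(\tx_1,\dots,\tx_k\mid\bx),\,(\mu^{\cF_{\br}})^{\otimes k}\big)\to0\quad\text{in probability},\label{eq:points}\\
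\mu^{\cF_{\hr}}(\cdot\mid S)\to\mu^{\cF_{\br}}(\cdot\mid S)\quad\text{weakly, almost surely on }\{\bx\in S\},\label{eq:fibers}
\end{gather}
for every window $S$.
\end{theorem}

The statement of \cite{ZG} is the $j$th marginal of \eqref{eq:main}. The proof uses the method of moments in its usual form for point processes \cite[Thm~6.10]{JLR}, \cite[Thm~4.11]{Kallenberg}: if, for every $m$, the $m$th factorial moment measures converge vaguely to $\Lambda^{\otimes m}$, where $\Lambda$ is a Radon measure, then the processes converge in law to the Poisson process with intensity $\Lambda$.

\begin{proof}
\emph{Neighbors in a window.} Condition on $\bx=x\in\cB$, and put $r=\pi(x)$ and $\tau_i=N|\hr_i-\hr|^d$. For $\psi_i$ and $s_i$ as in Proposition~\ref{prop:tubes}, we claim that
\begin{equation}\label{eq:moments}
N^m\,\mathbb E\prod_{i=1}^m\psi_i(\bx_i)\mathbf 1\{\tau_i\le s_i\}\longrightarrow\prod_{i=1}^m\kappa s_i\,\nu_r(\psi_i).
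\end{equation}
With a fixed projection this is \eqref{eq:tubes}, by Proposition~\ref{prop:kernel}. With the same sample, regard $z=(\bx_1,\dots,\bx_m)$ as a parameter of $\hat p_h$. The $m+1$ terms centered at $x,z_1,\dots,z_m$ are $O(1/(Nh^{n+3}))=o(1)$ in $C^3$, jointly in the evaluation point and $z$. By Proposition~\ref{prop:kernel} and a diagonal choice, the sum of the other terms is within $\varepsilon_N\to0$ of $p$ in $C^3(S_N)$, for compact sets $S_N$ exhausting $\cB$, except on an event of probability $o(N^{-m})$. That event depends only on $\bx_{m+1},\dots,\bx_{N-1}$ and contributes $o(1)$ to \eqref{eq:moments}. Outside it, \eqref{eq:tubes} holds along every sequence of values of these observations, hence uniformly. Averaging proves \eqref{eq:moments}.

By exchangeability, \eqref{eq:moments} gives the limits of all factorial moment measures of the points $(\tau_i,\bx_i)$, $i\ge1$. These points therefore converge in law to a Poisson process on $[0,\infty)\times\cB$ with intensity $\kappa\,ds\otimes\nu_r$. Fix a window $S$. By \eqref{eq:coarea}, for $\mu$-almost every $x\in S$ we have $\nu_r(S)>0$ and $\nu_r(\partial S)=0$. The limit process on $[0,\infty)\times S$ then has infinitely many distinct arrival times, carrying independent marks with law $\mu^{\cF_r}(\cdot\mid S)$. So the $k$ nearest neighbors \emph{among the observations in $S$} have limit law $\mu^{\cF_r}(\cdot\mid S)^{\otimes k}$. Their ridge points are within $O_P(N^{-1/d})$ of $\hr$, and the first $k+1$ distances are distinct with probability tending to one.

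\emph{Removing the window.} We no longer condition on $\bx$. For $\bx_i\in S$, let $B_i$ be the smallest closed ball centered at $\hr_i$ that contains the ridge points of $k$ other observations in $S$. Call $i$ \emph{regular} if $B_i$ exists and contains exactly $k$ of them. We have just shown that $\mathbb P(\bx_0\in S,\ 0\text{ not regular})\to0$.

Cover $\R^n$ by $\gamma=\gamma(n)$ cones of angular diameter at most $\pi/3$. No point $y$ lies in $B_i$ for more than $\gamma(k+1)$ regular indices $i$. Otherwise $k+2$ of the centers would lie in one cone translated to $y$, and the ball of the center farthest from $y$ would contain the other $k+1$. Apply this to $y=\hr_l$ for each $\bx_l\notin S$, take expectations, and use exchangeability:
\[
\mathbb P\big(0\text{ is regular, and }\hr_l\in B_0\text{ for some }\bx_l\notin S\big)\le\gamma(k+1)\,\mu(S^c).
\]
If $0$ is regular and there is no such $l$, its nearest neighbors in $S$ are its actual nearest neighbors. Also $\tx_j-\bx_{l_j}=\hr-\hr_{l_j}$ by \eqref{eq:nbb}. Finally, conditioning $\mu^{\cF_{\br}}$ on $S$ changes it in total variation by $\mu^{\cF_{\br}}(S^c)$, which has mean $\mu(S^c)$. Hence the mean of the distance in \eqref{eq:points} has upper limit at most $C(n,k)\mu(S^c)$. Enlarging $S$ proves \eqref{eq:points}.

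\emph{The estimated fiber.} The last claim of Proposition~\ref{prop:tubes}, with the almost sure convergence in Proposition~\ref{prop:kernel}, gives \eqref{eq:fibers}. With a fixed projection, $\mu^{\cF_{\hr}}(S^c)$ also has mean $\mu(S^c)$. Enlarging $S$ in \eqref{eq:fibers} then gives $\dBL(\mu^{\cF_{\hr}},\mu^{\cF_{\br}})\to0$ in probability, so we may replace $\mu^{\cF_{\br}}$ by $\mu^{\cF_{\hr}}$ in \eqref{eq:points}. Since $\hr$ is a function of $\bx$, and $\dBL$ is bounded and convex, Jensen's inequality gives \eqref{eq:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The theorem in \cite{ZG} is stated informally. Here we explain the choices made in giving it a precise form, and their limits.

Convergence of the ridge, or even uniform convergence of the projection, cannot replace Proposition~\ref{prop:flow}. Let $\mu$ be uniform on $(0,1)\times(-1,1)$ and let $\pi(t,u)=(t,0)$, so that all fibers have the same residual law. With $\varepsilon=N^{-2}$, consider the maps
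\[
\pi_N(t,u)=\big(\varepsilon\lfloor t/\varepsilon\rfloor+\tfrac{\varepsilon}{2}\mathbf 1\{u>0\},\,0\big).
\]
They converge uniformly to $\pi$, and their images converge in Hausdorff distance. Each of their fibers lies on one side of the axis. Yet with probability tending to one the nearest neighbor is the same as under $\pi$, and that neighbor is equally likely to lie on either side. So consistency fails for these maps.

The measure on a fiber must be the conditional law, which is how the argument in \cite{ZG} uses it. The explicit formula in \cite[Sec.~2.2]{ZG} omits the factor $1/\Jac\pi$ of \eqref{eq:coarea}. For example, $p(x)\propto(1-(|x|-2)^2)_+$ on $\R^2$ satisfies Assumption~\ref{ass:ridge} with $\pi(x)=2x/|x|$. Its conditional density along a fiber is proportional to $|x|\,p(x)$, and not to $p(x)$.

There are variants of \eqref{eq:nbb} in \cite{ZG} that project each residual by $L_N(\hr)$, or transport it with orthonormal frames of the ranges of $L_N$. If the frames at neighboring points differ by $o_P(1)$, both produce $\br+L(\br)(\bx_{l_j}-\br)+o_P(1)$. Our proof then gives as their limit the orthogonal projection of $\mu^{\cF_{\br}}$ onto the plane $\br+\operatorname{range}L(\br)$. This equals $\mu^{\cF_{\br}}$ exactly when the fiber lies in that plane.

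In the same-sample setting, $\hr$ depends on every observation. There we condition on the observation $\bx$ that produces $\hr$, and compare fiber measures on windows. We do not claim the form \eqref{eq:main} in that setting. Nor do we treat a cross-validated bandwidth, or a number of neighbors that grows with $N$.

\section{Conclusion}

Consistency of normal-bundle bootstrap follows from $C^1$ convergence of the estimated projection and a change of variables. No slow variation hypothesis is needed. The same computation gives asymptotic independence of the constructed points and allows the sample to be reused.

\end{document}
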